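# A Frequency-Domain Stability Limit for Reset Systems with a Proportional Clegg Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyquist Stability Vector (NSV) test of Dastjerdi, Astolfi and HosseinNia was stated for the Proportional Clegg Integrator (PCI) with any reset coefficient $-1<\gamma<1$. Its derivation for this element is known to be flawed. We show that its conclusion is false for every such $\gamma$, even for stable third order plants without zeros. We then determine how much can be recovered. Suppose that the transfer function $P$ seen by the integrator is stable and satisfies $\Re P(j\omega)>-g(\omega)$, where $g$ is a positive mixture of the functions $\omega^2/(\omega^2+\Omega^2)$. If the area $\frac2\pi\int_0^\infty g(\omega)\omega^{-2}d\omega$ is below $(1-\gamma^2)/4$, every such loop with resets at the sign changes of the error is exponentially input-to-state stable, whatever its relative degree. If the area exceeds $(1+\gamma)/2$, some such loop is unstable and passes the NSV test. The ratio of the two bounds is at most two for $\gamma\le0$ and tends to one as $\gamma\to-1$.

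## I. INTRODUCTION

Integral action removes steady-state errors at the price of phase lag. Clegg [1] reduced this lag by resetting the integrator when its input crosses zero, and many reset elements have followed [2]. The PCI is a PI controller whose integrator state is multiplied by a coefficient $\gamma$ at each crossing. Since motion controllers are usually tuned on measured frequency responses, it is desirable to certify such loops from the same data.

Resetting can destabilize a stable linear loop [2], so a separate test is needed. The $H_\beta$ condition [3] characterizes quadratic stability. Other frequency-domain tests rest on passivity [4], sector bounds [5] or scaled graphs [6]. For general nonlinear feedback, a lack of passivity at high frequencies can be offset by roll-off of the gain [7].

Dastjerdi, Astolfi and HosseinNia [8], [9] replaced the parameter search in the $H_\beta$ condition with a check on the direction of a plane vector, the NSV. They asserted uniform bounded-input bounded-state (UBIBS) stability for first order reset elements and for the PCI, under a condition which does not involve $\gamma$. Hosseini and HosseinNia [10] observed that the derivation is invalid for elements with feedthrough, such as the PCI, and corrected the transfer function. For a reset integrator their test requires relative degree one. Two questions remain. Does the original PCI test survive for some values of $\gamma$, with another proof? If it does not, how far from passivity can a valid test allow the loop to be?

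This paper answers the first question in the negative. To our knowledge, no unstable PCI loop accepted by the test has been reported before. The second question is studied for tests which bound the shortage of passivity by an envelope from the family described in the abstract. For every $\gamma$, some positive multiple of an envelope is safe if and only if its area is finite. The largest safe area is $(1+o(1))(1+\gamma)/2$ as $\gamma\to-1$, whatever the shape of the envelope.

The sufficient condition is an integral quadratic constraint argument [11]. It combines the energy balance underlying [4] with a classical estimate, going back to Young [12], for translates of a function of bounded quadratic variation. The converse is proved by constructing growing solutions.

Section II describes the loop, and Section III states and proves the results. Section IV gives examples that can be checked by hand, and Section V concludes.

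## II. PROBLEM FORMULATION

The PCI has base transfer function $C_R(s)=1+\omega_r/s$, with $\omega_r>0$. It drives a strictly proper real rational system $\mathcal L(s)$, which comprises the plant and any linear controller and has minimal realization $(A,B,C)$. With $F=A-BC$, the closed loop is

$$
\begin{cases}
\dot x=e,\qquad x(t_k^+)=\gamma x(t_k),\\
\dot\zeta=F\zeta+\omega_rBx+Br+B_dd,\\
e=r-C\zeta,
\end{cases}\tag{1}
$$

where $-1<\gamma<1$. Write $X=(x,\zeta)$ and $w=(r,d)$, with $r$ continuous and $d$ measurable and locally bounded. The base linear system is (1) without resets.

Solutions are left-continuous. The reset instants $t_1<t_2<\cdots$ are zeros of $e$, and $e$ is alternately nonnegative and nonpositive on the intervals which they delimit. No dwell time is assumed, and solutions are considered up to the first accumulation point of the $t_k$, if there is one. Resets at tangential zeros are treated in Remark 3.

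The loop is called *stable* if there are $M,\lambda>0$ such that every solution satisfies

$$|X(t)|\le Me^{-\lambda t}|X(0)|+M\sup_{[0,t]}|w|.\tag{2}$$

This implies UBIBS stability. The loop is called *unstable* if, for $w=0$, it has a solution whose reset intervals are bounded below and along which $|x(t_k)|$ grows geometrically.

The integrator is in negative feedback with

$$P(s)=\omega_rC(sI-F)^{-1}B=\frac{\omega_r\mathcal L(s)}{1+\mathcal L(s)}.\tag{3}$$

Conversely, any strictly proper $P$ and any $\omega_r$ define a loop through $\mathcal L=P/(\omega_r-P)$. The unforced dynamics depend only on $P$ and $\gamma$, and the base characteristic polynomial is $\det(sI-F)\,(s+P(s))$. Moreover, on the imaginary axis,

$$\Re P=\omega_r\frac{|\mathcal L+\frac12|^2-\frac14}{|1+\mathcal L|^2}.$$

Thus $-\Re P$ measures how far $\mathcal L(j\omega)$ enters the circle with diameter $[-1,0]$, called the $H_\beta$ circle in [8]. The problem is to find how large it may be.

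## III. FREQUENCY-DOMAIN STABILITY ANALYSIS

Let $L=C_R\mathcal L$. The NSV of [8], [9] has components

$$\mathcal N_\chi=\Re\big(L(1+\bar L)\big),\qquad \mathcal N_\Upsilon=\Re\big(C_R(1+\bar L)\big),$$

evaluated at $s=j\omega$.

**Definition 1.** The loop *passes the NSV test* if its base linear system is stable, $L$ has no pole-zero cancellation, and $\mathcal N_\Upsilon(\omega)>0$ for all $\omega>0$.

Such a loop satisfies conditions (1), (2) and (3a) of [8, Definition 2]. It is therefore of Type I, and [8, Theorem 1] asserts that it is UBIBS stable.

**Definition 2.** An *envelope* is a finite-valued function

$$g(\omega)=\int_{(0,\infty)}\frac{\omega^2}{\omega^2+\Omega^2}\,d\nu(\Omega),$$

where $\nu$ is a nonnegative measure. Its *area* is

$$\mathcal A(g)=\frac2\pi\int_0^\infty\frac{g(\omega)}{\omega^2}\,d\omega=\int\frac{d\nu(\Omega)}{\Omega}\in[0,\infty].$$

**Remark 1.** Envelopes are continuous and nondecreasing on $[0,\infty)$. The *single-corner* envelope $\kappa\Omega\omega^2/(\omega^2+\Omega^2)$ has area $\kappa$. The function $\kappa|\omega|$, with $\kappa>0$, is an envelope of infinite area.

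**Definition 3.** Let $\mathcal P(g)$ be the set of stable, strictly proper, real rational $P$ such that $\Re P(j\omega)>-g(\omega)$ for all $\omega\ge0$. The envelope $g$ is *admissible for $\gamma$* if every loop (1) with $P\in\mathcal P(g)$ is stable.

Stability of the base linear system is not assumed in Definition 3. Finally, set

$$q=\frac4\pi\,\frac{1-\gamma}{1+\gamma}.$$

**Theorem 1.** For every $\gamma\in(-1,1)$ and every $\omega_r>0$ there is a stable $\mathcal L$ for which the loop (1) passes the NSV test and is unstable. One can take $\mathcal L$ of second order, or of third order without zeros.

**Theorem 2.** Let $\gamma\in(-1,1)$ and let $g$ be an envelope.

- **(i)** If $\mathcal A(g)<(1-\gamma^2)/4$, then $g$ is admissible for $\gamma$.
- **(ii)** If $\mathcal A(g)>(1+\gamma)/2$, then some $P\in\mathcal P(g)$ gives an unstable loop. For a suitable $\omega_r$, this loop has a stable $\mathcal L$ and passes the NSV test.
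- **(iii)** If $g(\omega_0)/\omega_0>q/(1+q^2)$ for some $\omega_0>0$, then some $P\in\mathcal P(g)$ gives an unstable loop.

*Proof.* The two theorems are proved together.

- Step 1 bounds the spectrum of $x$ by its values at the reset instants.
- Step 2 deduces Theorem 2(i).
- Step 3 expresses the NSV test in terms of $P$.
- Step 4 constructs the loops for Theorem 2(ii) and for the second order case of Theorem 1.
- Step 5 gives a condition under which a lightly damped mode destabilizes the loop.
- Step 6 deduces the remaining claims.

**Step 1.** Consider a solution on $[0,T]$ with resets at $t_1,\dots,t_N\in[0,T)$. Let $x_T$ equal $x$ on $[0,T]$ and zero elsewhere, and put

$$S=x(0)^2+x(T)^2+\sum_{k=1}^Nx(t_k)^2.$$

We claim that, for all $s_0<\dots<s_n$,

$$\sum_{i=1}^n\big(x_T(s_i)-x_T(s_{i-1})\big)^2\le4S.\tag{4}$$

Since $\dot x=e$, the state $x$ is monotone between resets, in opposite directions on the two sides of each $t_k$. The jump at $t_k$ agrees with one of these directions. Put $\ell_k=x(t_k^+)$ if it agrees with the earlier one, and $\ell_k=x(t_k)$ otherwise. Then $|\ell_k|\le|x(t_k)|$, and $x_T$ passes monotonically from each entry of the list

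$$0,\ x(0),\ \ell_1,\ \dots,\ \ell_N,\ x(T),\ 0$$

to the next.

Merge the samples $x_T(s_i)$ with this list in temporal order. A sample which is not a list entry lies, in value, between its two neighbours in the merged sequence. The sum in (4) is convex in that sample, so moving the sample onto one of these neighbours does not decrease the sum. Repeating this and deleting duplicates leaves a subsequence of the list. The inequality $(u-v)^2\le2u^2+2v^2$ now gives (4).

Apply (4) to the grid $\theta+h\mathbb Z$ and integrate over $\theta\in[0,h]$. By Plancherel's theorem,

$$\frac1{2\pi}\int_{\mathbb R}2(1-\cos\omega h)|\hat x_T|^2d\omega=\int_{\mathbb R}\big(x_T(t+h)-x_T(t)\big)^2dt\le4hS.$$

Multiply by $\frac12\Omega e^{-\Omega h}$, integrate over $h>0$, and then integrate against $d\nu(\Omega)$. Since

$$\int_0^\infty\Omega e^{-\Omega h}(1-\cos\omega h)\,dh=\frac{\omega^2}{\omega^2+\Omega^2},$$

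the result is

$$\frac1{2\pi}\int_{\mathbb R}g\,|\hat x_T|^2d\omega\le2\mathcal A(g)\,S.\tag{5}$$

**Step 2.** Let $P\in\mathcal P(g)$ and $\mathcal A(g)<(1-\gamma^2)/4$. After adding a small multiple of $\omega^2/(\omega^2+1)$ to $g$, we may assume that $\Re P+g\ge\epsilon_0>0$ at all frequencies. Integration of $x\dot x=xe$ gives

$$
\int_0^Txe\,dt=\frac{x(T)^2-x(0)^2}2+\frac{1-\gamma^2}2\sum_kx(t_k)^2\ \ge\ \frac{1-\gamma^2}2S-x(0)^2.\tag{6}
$$

On $[0,T]$ one has $e=-Px_T+f$, where $f$ is the response of the linear part to $\zeta(0)$ and $w$. The matrix $F$ is Hurwitz, so $\|f\|\le M_0(|\zeta(0)|+\|w\|)$ in the norm of $L_2[0,T]$, with $M_0$ independent of $T$. By Plancherel's theorem and (5),

$$\int_0^Txe\,dt\le2\mathcal A(g)S-\epsilon_0\|x\|^2+\|x\|\,\|f\|.$$

Together with (6), this yields

$$\epsilon_0\|x\|^2+\Big(\frac{1-\gamma^2}2-2\mathcal A(g)\Big)S\le x(0)^2+\|x\|\,\|f\|.$$

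The coefficient of $S$ is positive, so this bounds $\|x\|$ and $|x(T)|$. The second equation of (1) then bounds $\|\zeta\|$ and $|\zeta(T)|$. The argument applies from any initial time, hence there is $M_1$ such that, for all $s\le t$,

$$|X(t)|^2+\int_s^t|X|^2\le M_1\Big(|X(s)|^2+\int_s^t|w|^2\Big).\tag{7}$$

Let $H=2M_1^2$ and let $W$ bound $|w|$ on $[s,s+H]$. By (7), $|X(s+H)|^2\le M_1(|X(t)|^2+HW^2)$ for each $t\in[s,s+H]$. Averaging over $t$ and using (7) again gives

$$|X(s+H)|^2\le\tfrac12|X(s)|^2+(M_1^2+M_1H)W^2.$$

Iteration, with (7) on the last incomplete interval, proves (2). This is Theorem 2(i).

**Step 3.** Since $\Re C_R=1$, one has $\mathcal N_\Upsilon=1+(1+\omega_r^2/\omega^2)\Re\mathcal L$. Substitution of $\mathcal L=P/(\omega_r-P)$ gives

$$
\mathcal N_\Upsilon=\frac{\omega_r^2D}{\omega^2|\omega_r-P|^2},\qquad
D(\omega)=\omega^2-|P|^2+\Big(\omega_r-\frac{\omega^2}{\omega_r}\Big)\Re P.\tag{8}
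$$

The inequality $D(\omega)>0$ says that $P(j\omega)$ lies in the open disc with diameter $(-\omega^2/\omega_r,\ \omega_r)$.

Suppose that $P$ and the base linear system are stable and that $D>0$ on $[0,\infty)$. Then $\Re P<\omega_r$ on the imaginary axis, and hence in the right half-plane, so $\mathcal L$ is stable. Also $P(0)>0$, so the pole of $C_R$ is not cancelled.

The zero of $C_R$ is cancelled only if $P(-\omega_r)=\omega_r$, which holds for finitely many $\omega_r$. Since $D/(1+\omega^2)\to1$ at infinity, positivity of $D$ survives small changes of $\omega_r$ with $P$ fixed. After such a change, if one is needed, the loop passes the NSV test.

**Step 4.** Assume that $\mathcal A(g)>(1+\gamma)/2$.

*(a) The plant.* Restrict $\nu$ to a large compact subinterval of $(0,\infty)$, partition it finely, and move the mass of each cell to its right endpoint. This lowers the envelope and keeps its area above $(1+\gamma)/2$. Then multiply the masses by a suitable $\theta<1$. One obtains distinct $\Omega_1,\dots,\Omega_n$ and masses $\nu_i>0$ with

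$$\sum_i\frac{\nu_i\omega^2}{\omega^2+\Omega_i^2}\le\theta g(\omega),\qquad\frac{1+\gamma}2<m:=\sum_i\frac{\nu_i}{\Omega_i}<1.$$

Choose $\tau>0$ such that $\tau\Omega_i<1$ and $\theta(1+\tau+\tau\Omega_i)\le1$ for all $i$. For $0<\delta\le1$ put

$$\phi(s)=\frac1{1+\tau s}\sum_i\frac{\nu_i}{s+\Omega_i},\qquad P(s)=(\delta-s)\phi(s).\tag{9}$$

Then $\phi(0)=m$, and $|\phi|\le m$ in the closed right half-plane. A direct calculation gives $\Re P(j\omega)=\delta p_0(\omega)-\omega^2p_1(\omega)$, where

$$p_0=\sum_i\frac{\nu_i\Omega_i}{(\omega^2+\Omega_i^2)(1+\tau^2\omega^2)},\qquad p_1=\sum_i\frac{\nu_i(1+\tau\delta+\tau\Omega_i)}{(\omega^2+\Omega_i^2)(1+\tau^2\omega^2)}.$$

Since $p_0>0$ and $\omega^2p_1\le g$, it follows that $P\in\mathcal P(g)$.

*(b) The test.* The base characteristic equation is $s(1-\phi)+\delta\phi=0$. At $\delta=0$ it has a simple root at the origin, and its other $n+1$ roots are in the open left half-plane. The simple root moves to $-\delta m/(1-m)+O(\delta^2)$. The base linear system is therefore stable for small $\delta>0$.

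One has $p_0\le m$ and $0<p_1\le\bar p$, with $\bar p$ independent of $\omega$ and $\delta$. Also $|P|^2\le m^2(\delta^2+\omega^2)$. Hence (8) gives

$$D\ge\omega^2\Big(1-m^2-\omega_r\bar p-\frac{\delta m}{\omega_r}\Big)+\delta\big(\omega_rp_0(\omega)-\delta m^2\big).$$

Fix $\omega_r<(1-m^2)/(2\bar p)$. For small $\delta$ the first bracket is at least $(1-m^2)/4$. The last term is then positive for $\omega\le1$ and at least $-\delta^2$ for $\omega\ge1$. Thus $D>0$ on $[0,\infty)$ for small $\delta$, and Step 3 applies.

*(c) Coordinates.* Realize $\phi$ by

$$\dot\xi_i=-\Omega_i\xi_i+\nu_ix\quad(1\le i\le n),\qquad\tau\dot\xi_0=-\xi_0+\sum_{i\ge1}\xi_i,$$

with output $\xi_0$. Write this as $\dot\xi=A_0\xi+bx$ and $\xi_0=c\xi$, where $cb=0$. The unforced error is $e=c(A_0-\delta I)\xi$, which does not jump. This realization of $P$ is minimal because $P$ has $n+1$ distinct poles. In terms of $v=A_0\xi+bx$, the flow and the reset are

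$$
\begin{gathered}
\dot x=e,\qquad\dot v=A_0v+be,\qquad e=cv-\delta(mx+cA_0^{-1}v),\\
(x,v)\mapsto\big(\gamma x,\ v-(1-\gamma)xb\big).
\end{gathered}\tag{10}
$$

The matrix $A_1=A_0+bc$ is Hurwitz, since $\det(sI-A_1)=\det(sI-A_0)(1-\phi(s))$. It is irreducible with nonnegative off-diagonal entries, so $e^{A_1t}$ has positive entries for $t>0$. Choose a quadratic norm and $\lambda>0$ such that $\frac d{dt}|v|\le-\lambda|v|$ along $\dot v=A_1v$.

*(d) One reset interval.* Apply a reset to the state $(-1,v^0)$, and follow the linear flow from $(-\gamma,\ v^0+(1-\gamma)b)$. When $\delta=0$ and $v^0=0$, one has $e(t)=(1-\gamma)ce^{A_1t}b$. Therefore $\dot e(0)=(1-\gamma)\sum_i\nu_i/\tau>0$ and

$$x(\infty)=-\gamma+(1-\gamma)\frac m{1-m}=\frac{m-\gamma}{1-m}>1.\tag{11}$$

The last inequality is equivalent to $m>(1+\gamma)/2$.

Fix $\mu>1$ below the limit (11), and fix $T_0>0$ such that $\dot e>0$ on $[0,T_0]$. Three further constants are chosen, in this order.

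1. Choose $\eta>0$ such that, for $\delta=0$ and all $|v^0|\le\eta$, one has $\dot e>0$ on $[0,T_0]$, the entries of $v(T_0)$ are positive, and $x(\infty)>\mu$. Positivity of $e^{A_1t}$ then gives $e>0$ on $[T_0,\infty)$.
2. Choose $T_1>T_0$ such that, for $\delta=0$ and all these $v^0$, one has $x(T_1)>\mu$ and $|v(T_1)|<\eta$.
3. Choose $\delta>0$ so small that (b) applies and, for all $|v^0|\le\eta$,
$$\dot e>0\text{ on }[0,T_0],\quad e>0\text{ on }[T_0,T_1],\quad x(T_1)>\mu,\quad|v(T_1)|<\eta.$$
This is possible by compactness. By (10), $\frac d{dt}|v|\le-\lambda|v|+O(\delta)(|x|+|v|)$. We may thus also require that $\frac d{dt}|v|<0$ whenever $|v|=\eta x>0$.

Let $\Sigma$ be the set of states $(-1,v^0)$ with $|v^0|\le\eta$ and $e=0$. It is nonempty for small $\delta$, since $e=0$ has a solution $v^0=O(\delta)$.

After a reset from $\Sigma$, the error is positive on $(0,T_1]$. For as long as it stays nonnegative after $T_1$, the state $x$ does not decrease and the inequality $|v|\le\eta x$ is preserved. This cannot last forever, because the base linear system is stable. The next reset therefore occurs at a finite time $T>T_1$, with

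$$e(T)=0,\qquad x(T)>\mu,\qquad|v(T)|\le\eta x(T).$$

The state at time $T$ thus belongs to $-x(T)\Sigma$. The unforced loop is invariant under multiplication by nonzero scalars, so the argument repeats. All reset intervals exceed $T_1$, and $|x(t_{k+1})|>\mu|x(t_k)|$. This proves Theorem 2(ii).

A single-corner envelope gives $n=1$, and then $\mathcal L$ has order two. Replacing $\mathcal L(s)$ by $\mathcal L(s/\alpha)$ and $\omega_r$ by $\alpha\omega_r$, with $\alpha>0$, only rescales time and frequency. Every value of $\omega_r$ is therefore attained, which proves the second order case of Theorem 1.

**Step 5.** Let $a>0$, and let $\sigma_\epsilon\in\mathbb C$ and $k_\epsilon\in\mathbb R$ be nonzero and smooth in $\epsilon$ near zero. Put

$$P_\epsilon(s)=\frac{\epsilon\sigma_\epsilon}{s+\epsilon-j}+\frac{\epsilon\bar\sigma_\epsilon}{s+\epsilon+j}+\frac{\epsilon k_\epsilon}{s+a}.\tag{12}$$

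We claim that the loop is unstable for all small $\epsilon>0$ if

$$\Re\big(\sigma_0(q-j)\big)<-1.\tag{13}$$

Use the realization

$$\dot z=(j-\epsilon)z+\epsilon\sigma_\epsilon x,\qquad\dot\psi=-a\psi+\epsilon k_\epsilon x,\qquad e=-2\Re z-\psi,$$

with $z\in\mathbb C$. Start the linear flow at $(x_0,z_0,\psi_0)$ with $z_0=(j-\psi_0)/2$, so that $e(0)=0$. We seek real $x_0,\psi_0,T,\mu$ such that

$$\big(\gamma x(T),\ z(T),\ \psi(T)\big)+\mu\,(x_0,z_0,\psi_0)=0.\tag{14}$$

At $\epsilon=0$ a solution is $\psi_0=0$, $T=\pi$, $\mu=1$, $x_0=-2\gamma/(1+\gamma)$. Along it,

$$e(t)=\sin t,\qquad x(t)=\frac{1-\gamma}{1+\gamma}-\cos t.$$

For $\epsilon=0$, the $\psi$ and $z$ components of (14) are $(e^{-aT}+\mu)\psi_0$ and $(e^{jT}+\mu)z_0$. Order the equations as $\psi,z,x$ and the unknowns as $\psi_0,(T,\mu),x_0$. The Jacobian at the above solution is block triangular, and its diagonal blocks are

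$$1+e^{-a\pi},\qquad(dT,d\mu)\mapsto\tfrac12(dT+j\,d\mu),\qquad1+\gamma.$$

They are invertible, so the solution continues smoothly to small $\epsilon$.

Equation (14) forces $e(T)=0$. Since $e$ is $C^1$-close to $\sin t$, it is positive on $(0,T)$ and has simple zeros at both ends. Hence (14) defines a solution of (1) which is multiplied by $-\mu$ in each reset interval.

Variation of constants in the $z$ equation gives

$$\mu=e^{-\epsilon T}\Big|1+\frac{\epsilon\sigma_\epsilon}{z_0}\int_0^Te^{-(j-\epsilon)t}x(t)\,dt\Big|.$$

At $\epsilon=0$ one has $z_0^{-1}\int_0^\pi e^{-jt}x\,dt=-\pi(q-j)$. Consequently

$$\mu=1-\pi\epsilon\Big(1+\Re\big(\sigma_0(q-j)\big)\Big)+O(\epsilon^2),$$

and (13) gives $\mu>1$, as claimed.

Three properties of the frequency response follow directly from (12) as $\epsilon\to0$.

- **(P1)** Uniformly in $\omega\ge0$, the point $P_\epsilon(j\omega)$ is within $O(\epsilon)$ of the circle $\Gamma$ with diameter $[0,\sigma_0]$.
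- **(P2)** For $\omega\ge0$ outside any fixed neighbourhood of $1$, one has $P_\epsilon(j\omega)=O(\epsilon)$ uniformly.
- **(P3)** If $\lim P_\epsilon(0)/\epsilon>0$, then $\Re P_\epsilon(j\omega)/\epsilon$ is bounded below by a positive constant on some fixed interval $[0,\omega_1]$, with $0<\omega_1<1$.

**Step 6.** For Theorem 2(iii), rescale time so that $\omega_0=1$. Choose $\rho>1$ such that the point $p=-\rho/(q-j)$ satisfies $\Re p>-g(1)$. Let $\Gamma$ be the circle through the origin whose leftmost point is $p$, and let $[0,\sigma_0]$ be its diameter. Then $\Re(\sigma_0/p)=1$, that is, $\Re(\sigma_0(q-j))=-\rho$. Thus (13) holds.

Take $\sigma_\epsilon=\sigma_0$, $a=1$ and $k_\epsilon=3|\sigma_0|$, so that (P3) applies. For small $\epsilon$, the inequality $\Re P_\epsilon>-g$ holds on $[0,\omega_1]$ by (P3) and near $\omega=1$ by (P1). It holds elsewhere by (P2), since $g\ge g(\omega_1)>0$ there. This proves Theorem 2(iii).

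For the third order case of Theorem 1, take $K=2/q$, $\omega_r=1/(2K)$ and

$$P_\epsilon(s)=\frac{2\epsilon K}{\big((s+\epsilon)^2+1\big)(s+a)}.$$

This has the form (12), with $\sigma_0=-K(1+ja)/(1+a^2)$, which tends to $-K$ as $a\to0$. Fix $a>0$ so small that $Ka<1$, (13) holds, and $\Gamma$ lies in the open disc with diameter $(-1/\omega_r,\ \omega_r)$. By Step 5, the loop is unstable for small $\epsilon$.

Two base poles are $-a+O(\epsilon)$ and $-2\epsilon K/a+O(\epsilon^2)$. The other two have real part

$$-\epsilon\Big(1-\frac{Ka}{1+a^2}\Big)+O(\epsilon^2).$$

Hence the base linear system is stable.

It remains to check that $D>0$. Near $\omega=0$ this follows from (P3) and $|P_\epsilon|^2=O(\epsilon^2)$. Near $\omega=1$ it follows from (P1) and the disc form of (8). At all other frequencies (P2) gives $D=\omega^2(1+O(\epsilon))$. Step 3 therefore applies, and $\mathcal L=P_\epsilon/(\omega_r-P_\epsilon)$ has order three and no zeros. Rescaling time gives any prescribed $\omega_r$. $\blacksquare$

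**Corollary 1.** Let $g\not\equiv0$ be an envelope, and let $\kappa_\gamma(g)$ be the supremum of the $\kappa\ge0$ for which $\kappa g$ is admissible for $\gamma$. If $\mathcal A(g)=\infty$, then $\kappa_\gamma(g)=0$. Otherwise

$$\frac{1-\gamma^2}4\le\kappa_\gamma(g)\,\mathcal A(g)\le\frac{1+\gamma}2.\tag{15}$$

For a single-corner envelope, the lower bound in (15) is within a factor five of the true value for every $\gamma$. The only envelope admissible for all $\gamma\in(-1,1)$ is zero.

*Proof.* All claims except the factor five follow from Theorem 2(i) and (ii). For $\gamma\le\frac12$, the ratio of the bounds in (15) is $2/(1-\gamma)\le4$. For $\gamma\ge\frac12$, Theorem 2(iii) at the corner frequency gives $\kappa_\gamma(g)\mathcal A(g)\le2q$. The ratio of this to the lower bound is $32/(\pi(1+\gamma)^2)<5$. $\blacksquare$

Theorem 2(i) also gives a test with no parameters to search for.

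**Corollary 2.** Let $P$ be stable with $P(0)>0$, and put $\bar g(\omega)=\max_{0\le u\le\omega}\max\{0,-\Re P(ju)\}$. The loop (1) is stable if

$$\int_0^\infty\frac{\bar g(\omega)}{\omega^2}\,d\omega<\frac{1-\gamma^2}8.$$

*Proof.* The envelope with $d\nu=2\,d\bar g$ dominates $\bar g$, because $2\omega^2/(\omega^2+\Omega^2)\ge1$ for $\Omega\le\omega$. Its area is $2\int_0^\infty\bar g(\omega)\omega^{-2}d\omega$. Add a small single-corner envelope to make the domination strict, and apply Theorem 2(i). $\blacksquare$

For fixed $\mathcal L$ satisfying these assumptions, the integral is finite and proportional to $\omega_r$. The test thus yields an explicit range of stabilizing $\omega_r$, at any relative degree.

**Remark 2.** The describing function of the reset integrator is $(q-j)/\omega$ [13]. First harmonic balance therefore predicts no oscillation when $\Re P>-\kappa\omega$ and $\kappa<q/(1+q^2)$. Nevertheless, $\kappa|\omega|$ has infinite area. For every $\kappa>0$ this class contains an unstable loop with a stable base linear system.

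**Remark 3.** Read literally, the reset law of [8] also resets at zeros where $e$ does not change sign. The instability proofs remain valid for that law: in Step 4, take $T$ to be the first zero after $T_1$. In Step 1, both $x(t_k)$ and $\gamma x(t_k)$ may have to be listed. If both are selected, they are adjacent and contribute at most $(2+(1-\gamma)^2+2\gamma^2)x(t_k)^2$. Theorem 2(i) then holds with the denominator $4$ replaced by $\max\{4,\ 3-2\gamma+3\gamma^2\}$. This equals $4$ for $\gamma\ge-\frac13$ and is always below $8$.

## IV. ILLUSTRATIVE EXAMPLES

Consider full reset, $\gamma=0$, with

$$C_R(s)=1+\frac1{2s},\qquad\mathcal L(s)=\frac{12-30s}{s^2+36s+14}.$$

There is no pole-zero cancellation, and the base characteristic polynomial is $(s+1)(s+2)(s+3)$. Moreover,

$$\mathcal N_\Upsilon(\omega)=\frac{\omega^6+176\omega^4+91\omega^2+42}{\omega^2(\omega^4+1268\omega^2+196)}>0,$$

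so the loop passes the NSV test.

Here $P=(6-15s)/(s^2+6s+26)$. Between resets the unforced loop obeys $\ddot e+6\dot e+11e+6x=0$, and at a reset $e$ and $\dot e-15x$ are continuous. From $(x,e,\dot e)=(0,0,2)$ the solution is

$$x=u(1-u)^2,\qquad e=u(1-u)(3u-1),\qquad u=\exp(-t).$$

The first crossing is at $t=\ln3$, where $x=4/27$ and $\dot e=-2/9$. The reset sends this state to $(0,0,-22/9)$. The state is thus multiplied by $-11/9$ every $\ln3$ time units, and the loop is unstable.

Theorem 2(i) gives a safe tuning for the same plant. For general $\omega_r$, and with $y=\omega^2$,

$$\frac{\Re P}{\omega_r}+\frac{12y}{y+25}=\frac{12y\big((y-16)^2+46\big)+7800}{(y+25)(y^2-16y+676)}>0.$$

The envelope $12\omega_ry/(y+25)$ has area $12\omega_r/5$. Hence the loop is stable whenever $\omega_r<5(1-\gamma^2)/48$.

Finally, let $\mathcal L=1/(s(s^2+3s+3))$. Its relative degree is three, so the test of [10] does not apply. One has $P=\omega_r/(s+1)^3$ and

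$$-\Re P=\omega_r\frac{3y-1}{(1+y)^3}<\frac{3\omega_r}4\,\frac y{1+y},$$

because $3y-1<3y^2\le\frac34y(1+y)^2$. This loop is stable whenever $\omega_r<(1-\gamma^2)/3$.

## V. CONCLUSION

The PCI case of the NSV test in [8], [9] accepts unstable loops for every $-1<\gamma<1$, and restricting it to stable minimum-phase plants does not repair it. These counterexamples do not concern reset elements without feedthrough.

For the envelopes of Definition 2, the tolerable shortage of passivity is governed by an area. Its critical value has been found asymptotically as $\gamma\to-1$, within a factor two for $\gamma\le0$, and within a factor five for single-corner envelopes and all $\gamma$. The exact constant at fixed $\gamma$ remains open, as does its order uniformly over all envelopes as $\gamma\to1$.
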